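# Online Multi-Instance Acquisition with Several Reservation Contracts: Optimal Strategies for a Common Term and the Optimal Deterministic Ratio for Arbitrary Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud user can rent instances on demand or prepay for reservations that lower the usage rate for a fixed term. For one reservation contract with discount factor $\alpha$, Wang, Li and Liang gave deterministic and randomized online algorithms with competitive ratios $2-\alpha$ and $e/(e-1+\alpha)$. They left the case of several contracts open. We study $K$ contracts under arbitrary multi-instance demand.

When the contracts share a term, we reduce the problem without loss to finite-horizon multislope ski rental. This gives optimal deterministic and randomized algorithms for each such price list. For one contract with an integral break-even time, we obtain both ratios in closed form, and both are strictly below the earlier ones. When the terms are arbitrary, we prove that the optimal deterministic ratio, in the worst case over price lists, is exactly $\min\{1/\alpha,\,1+K(1-\alpha)\}$, where $\alpha$ is the smallest discount factor. If an additive cost that depends on the horizon but not on the demand is allowed, we determine the best worst-case ratio within an additive $1+o(1)$ as $K\to\infty$.

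## I. Introduction

Infrastructure-as-a-Service providers sell the same virtual machine under several contracts. Some contracts differ in their term. Others differ in their utilization level, trading a higher upfront fee for a lower usage rate. A user with fluctuating demand must therefore decide when to reserve, how much to reserve, and under which contract.

Wang, Li and Liang [1] treated the first two decisions for a single contract whose usage rate is $\alpha$ times the on-demand rate. Their ratios, $2-\alpha$ and $e/(e-1+\alpha)$, are the best bounds that depend on $\alpha$ alone. Two questions remain. What is the best ratio for the price list that the user actually faces? And what can be guaranteed with several contracts? The second question is posed at the end of [1], which asks in particular whether results on multislope ski rental [2] carry over to many instances and expiring reservations.

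We make three contributions. All of them allow arbitrary integer demands and reservations that start in any slot.

First, we settle both questions for contracts with a common term $\tau$ (Secs. III and IV). For every such price list, the optimal deterministic and randomized ratios equal those of a ski rental problem with one instance and at most $\tau$ slots. They never exceed $4-3\alpha$ and $e/(1+(e-1)\alpha)$, however many contracts are offered. In the model of [1], if the break-even time is an integer $B$ with $2\le B\le\tau$, they are exactly
$$
\min\Big\{2-\alpha-\frac{1-\alpha}{B},\ \frac{1}{\alpha+(1-\alpha)B/\tau}\Big\}
\qquad\text{and}\qquad \frac{1}{1-(1-\alpha)\eta},
\tag{1}
$$
where $\eta=\frac{\ell}{B}(1-\frac1B)^{\ell}$ and $\ell=\min\{B,\tau-B\}$. The randomized ratio of [1] corresponds to $\eta=1/e$, whereas here $\eta<1/e$. For a fully prepaid one-year contract that saves 30% over hourly rental under continuous use, the guarantees drop from 2 and 1.58 to about 1.43 and 1.39.

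Second, for $K$ contracts with arbitrary terms, fees and usage rates, we give a deterministic algorithm with ratio $\min\{1/\alpha,\,1+K(1-\alpha)\}$. No smaller deterministic bound holds for all price lists (Sec. V). The case $K=1$ is the deterministic theorem of [1].

Third, we show that large users can avoid this linear dependence on $K$ (Sec. VI). Allow as an additive cost the fees for keeping one spare reservation of each contract. A deterministic algorithm then attains the ratio $\rho/(1-\alpha+\alpha\rho)$ with $\rho=\ln K+\ln\ln K+1+o(1)$. In the worst case over price lists, even randomized algorithms need $\rho\ge\ln K+\ln\ln K+o(1)$.

## II. Cost Management with Several Contracts

We describe the pricing and the online problem, and then record a lower bound from a special case.

### A. Pricing

Time is divided into slots. An on-demand instance costs $p>0$ per slot. Contract $k\in\{1,\dots,K\}$ has a fee $c_k>0$, a term of $\tau_k$ slots and a usage rate $p_k$. A reservation bought in slot $t$ is *active* in slots $t,\dots,t+\tau_k-1$ and can serve one instance in each. There are no refunds or upgrades. We number the contracts so that
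$$p=p_0\ge p_1\ge\dots\ge p_K\ge0,$$
set $c_0=0$ and $\alpha=p_K/p$, and assume $\alpha<1$. We read $1/0$ as $\infty$.

### B. The Online Reservation Problem

In slot $t=1,\dots,T$, the user learns an integer demand $d_t\ge0$ and buys $r_{k,t}\in\{0,1,\dots\}$ reservations of each contract $k$. Let $x_k(t)=\sum_{t-\tau_k<s\le t}r_{k,s}$ be the number that are active. Serving the demand at the lowest available rates costs $\alpha p d_t+h_t(x(t))$, where
$$
h_t(x)=\sum_{k=1}^K(p_{k-1}-p_k)\Big(d_t-\sum_{j\ge k}x_j\Big)^+.
\tag{2}
$$
The function $h_t$ is nonnegative, convex and nonincreasing. Let $U=p\sum_t d_t$ be the cost of never reserving. The total cost is
$$
C=\alpha U+\hat C,\qquad \hat C=\sum_{t=1}^T\Big(\sum_k c_kr_{k,t}+h_t(x(t))\Big).
$$
We call $\hat C$ the *net cost*. Let $Y_t$ be the least net cost of serving $d_1,\dots,d_t$, with $Y_t=0$ for $t\le0$. Then $Y_t$ is nondecreasing, and the offline optimum is $C_{\rm OPT}=\alpha U+Y_T\le U$.

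### C. Measure of Competitiveness

An online algorithm is *$\rho$-competitive* if $C\le\rho\,C_{\rm OPT}$ on every demand sequence. For a randomized algorithm, the sequence is fixed in advance and $C$ is replaced by its expectation. Additive terms are allowed only in Sec. VI. Define
$$\phi_\alpha(\rho)=\frac{\rho}{1-\alpha+\alpha\rho}.$$

**Lemma 1.** *Suppose that an algorithm has expected net cost at most $\rho Y_T$, where $\rho\ge1$.*

*(a) It is $(1+(\rho-1)(1-\alpha))$-competitive.*

*(b) Running it with probability $\sigma=1/(1-\alpha+\alpha\rho)$, and otherwise never reserving, is $\phi_\alpha(\rho)$-competitive.*

**Proof.** Part (a) follows from $Y_T=C_{\rm OPT}-\alpha U\le(1-\alpha)C_{\rm OPT}$. In (b), the expected cost is at most $\sigma(\alpha U+\rho Y_T)+(1-\sigma)U=\sigma\rho(\alpha U+Y_T)$. ∎

### D. Ski Rental as a Special Case

Suppose that all terms equal $\tau$, and that one instance is needed in the first $g\le\tau$ slots and none afterwards. This is multislope ski rental with horizon $\tau$, in which every purchase is paid in full. The offline cost is
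$$\mathrm{opt}(g)=\min_{0\le k\le K}(c_k+p_kg).$$
A *threshold vector* $z\in\{0,\dots,\tau\}^K$ buys contract $k$ in slot $z_k+1$ if the demand lasts that long. Thus $z_k=\tau$ means never. With $m_k=\min_{j\ge k}z_j$, its cost is
$$
a_z(g)=\sum_{k=1}^K c_k\mathbf 1[g>z_k]+p_Kg+\sum_{k=1}^K(p_{k-1}-p_k)\min\{g,m_k\}.
\tag{3}
$$
Letting $\mu$ range over distributions on threshold vectors, define
$$
\rho_{\rm det}=\min_z\max_{1\le g\le\tau}\frac{a_z(g)}{\mathrm{opt}(g)},\qquad
\rho_{\rm rand}=\min_\mu\max_{1\le g\le\tau}\frac{\mathbf E_{z\sim\mu}\,a_z(g)}{\mathrm{opt}(g)}.
\tag{4}
$$

**Lemma 2.** *For a price list with a common term, every deterministic algorithm has ratio at least $\rho_{\rm det}$, and every randomized algorithm has ratio at least $\rho_{\rm rand}$.*

**Proof.** Fix the algorithm's random choices and run it with $g=\tau$. Let $z_k+1$ be the slot of its first purchase of contract $k$, with $z_k=\tau$ if there is none in these $\tau$ slots. For any smaller $g$, it acts identically in the first $g$ slots. It therefore pays at least $a_z(g)$ for every $g$. ∎

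## III. The Offline Problem and Its Structure

To match Lemma 2, we extract a collection of ski rental instances from an arbitrary demand sequence. The construction depends on the term $\tau$ but not on the prices.

A *schedule for horizon $t$* is a nondecreasing integer sequence $R=(R_s)_{s\le t}$ with $R_s=0$ for $s\le0$. Here $R_s$ counts the reservations bought up to slot $s$. Its *size* is $R_t$, and its *shortfall* is
$$o(R)=\sum_{s=1}^t(d_s-R_s+R_{s-\tau})^+.$$
The following exchange uses translation submodularity, a standard tool of discrete convex analysis [3].

**Lemma 3.** *Let $R$ and $R'$ be schedules for horizons $t$ and $u\le t$, with $R_u<R'_u$. There are schedules $Q$ and $Q'$ for the same horizons, of sizes $R_t+1$ and $R'_u-1$, such that $o(Q)+o(Q')\le o(R)+o(R')$.*

**Proof.** For $s\le u$, set
$$Q_s=\min\{R_s+1,R'_s\},\qquad Q'_s=\max\{R_s+1,R'_s\}-1.$$
For $s>u$, set $Q_s=R_s+1$. These are schedules of the stated sizes.

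For $s\le u$, the numbers $Q_s-Q_{s-\tau}$ and $Q'_s-Q'_{s-\tau}$ have the same sum as $R_s-R_{s-\tau}$ and $R'_s-R'_{s-\tau}$. They also lie between those two numbers, because $\min\{a,b\}-\min\{a',b'\}$ lies between $a-a'$ and $b-b'$. By convexity, the combined shortfall in slot $s$ does not increase.

For $s>u$, we have $Q_s-Q_{s-\tau}\ge R_s-R_{s-\tau}$, since $Q\le R+1$ everywhere. ∎

Let $o_t(n)$ be the least shortfall of a schedule of size $n$ for horizon $t$. Define the marginal value of the $n$th reservation as
$$g_{t,n}=o_t(n-1)-o_t(n).$$
One reservation serves at most $\tau$ units of demand, so $g_{t,n}\in\{0,\dots,\tau\}$. Lemma 3, with $u=t$ and sizes $n-1$ and $n+1$, gives $g_{t,n}\ge g_{t,n+1}$. Since $o_t(n)=0$ for large $n$,
$$
o_t(n)=\sum_{i>n}g_{t,i},\qquad \sum_{s\le t}d_s=\sum_{i\ge1}g_{t,i}.
\tag{5}
$$

For an integer $m\ge0$, consider minimizing $mR_t+o(R)$. By (5) and the monotonicity in $n$, the minimum value and the smallest size of a minimizer are, respectively,
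$$
f_t(m)=\sum_n\min\{g_{t,n},m\},\qquad N_t(m)=\#\{n:g_{t,n}>m\}.
\tag{6}
$$
Set both to zero for $t\le0$. The next lemma shows that $N_t(m)$ can itself be followed as an online schedule.

**Lemma 4.** *For every integer $m\ge0$, the sequence $N_t(m)$ is nondecreasing in $t$, and*
$$\sum_{t=1}^T\big(d_t-N_t(m)+N_{t-\tau}(m)\big)^+\le f_T(m).$$

**Proof.** Let $R$ be a minimizer for horizon $t$ of size $N_t(m)$. We claim that $R_u\ge N_u(m)$ for all $u\le t$. Otherwise, apply Lemma 3 to $R$ and a minimizer $R'$ for horizon $u$ of size $N_u(m)$. The sum of the two objectives does not increase, so both new schedules are minimizers. But $Q'$ has size $N_u(m)-1$, a contradiction.

The claim gives $N_t(m)\ge R_u\ge N_u(m)$, which proves monotonicity. Taking $u=t-\tau$, it also gives
$$
\big(d_t-N_t(m)+N_{t-\tau}(m)\big)^+\le(d_t-R_t+R_{t-\tau})^+\le f_t(m)-f_{t-1}(m).
$$
The last step holds because the restriction of $R$ to horizon $t-1$ has objective at least $f_{t-1}(m)$. Summing over $t$ finishes the proof. ∎

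The number $N_t(m)$ is computable in polynomial time. It is the size of any optimal schedule when the fee $m$ is replaced by $m+\frac12$. In the variables for purchases and shortfalls, that problem has consecutive ones in every column, so its linear relaxation is integral.

## IV. Optimal Online Strategies for a Common Term

Throughout this section, all contracts have term $\tau$.

### A. The Online Algorithm

Every threshold vector defines a multi-instance algorithm. It buys another reservation of contract $k$ whenever another marginal value rises above $z_k$.

> **Algorithm 1 ($A_z$).** In slot $t$, for each $k$, buy $N_t(z_k)-N_{t-1}(z_k)$ reservations of contract $k$.

These quantities depend only on $d_1,\dots,d_t$, and they are nonnegative by Lemma 4. The randomized version draws $z$ once, before the first slot. Randomizing over threshold algorithms in this way follows [4] and [1], though our thresholds apply to a different quantity.

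### B. Performance Analysis: Optimality for Each Price List

**Proposition 1.** *For any demand sequence, let $g_n=g_{T,n}$. For every threshold vector $z$,*
$$C_{A_z}\le\sum_n a_z(g_n)\qquad\text{and}\qquad C_{\rm OPT}\ge\sum_n\mathrm{opt}(g_n).$$

**Proof.** By (6), $A_z$ pays $\sum_n\sum_k c_k\mathbf 1[g_n>z_k]$ in fees. For each $k$, some contract $j\ge k$ has threshold $m_k$. Lemma 4 applied to that contract gives
$$\sum_t\Big(d_t-\sum_{j\ge k}x_j(t)\Big)^+\le f_T(m_k)=\sum_n\min\{g_n,m_k\}.$$
Also, $\alpha U=p_K\sum_n g_n$ by (5). Comparing (2) with (3) proves the first inequality.

Now suppose that an optimal plan buys $n_k$ reservations in total from contracts $k,\dots,K$. Put $n_{K+1}=0$ and $n_0=\infty$. For $k\ge1$, those reservations form a schedule of size $n_k$, whose shortfall is at least $o_T(n_k)$. Hence
$$
C_{\rm OPT}\ge\sum_{k=1}^K c_k(n_k-n_{k+1})+p_K\sum_n g_n+\sum_{k=1}^K(p_{k-1}-p_k)\sum_{n>n_k}g_n.
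$$
Let $k(n)$ be the index with $n_{k(n)+1}<n\le n_{k(n)}$. The right side equals $\sum_n(c_{k(n)}+p_{k(n)}g_n)$, which is at least $\sum_n\mathrm{opt}(g_n)$. ∎

The numbers $g_n$ are marginal values of a joint optimum. They therefore account for the sharing of reservations that is lost when demand levels are treated separately, the obstacle identified in [1].

**Proposition 2.** *For every price list with a common term, the optimal deterministic and randomized competitive ratios are exactly $\rho_{\rm det}$ and $\rho_{\rm rand}$. Algorithm 1 attains them with the minimizers in (4).*

**Proof.** Each $g_n$ lies in $\{0,\dots,\tau\}$, and $a_z(0)=\mathrm{opt}(0)=0$. Apply (4) to each term in Proposition 1. The lower bounds are Lemma 2. ∎

The known doubling strategies for multislope ski rental (see [2]) now give bounds that are independent of $K$. We repeat their short analysis for slotted time.

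**Corollary 1.** *For a common term, $\rho_{\rm det}\le4-3\alpha$ and $\rho_{\rm rand}\le e/(1+(e-1)\alpha)$.*

**Proof.** The function $w(g)=\mathrm{opt}(g)-p_Kg$ is positive and nondecreasing for $g\ge1$. Fix $\gamma>1$ and $\omega\in[0,1)$, and let $b_i=\gamma^{i+\omega}$ for $i\in\mathbb Z$. Phase $i$ consists of the slots $g\le\tau$ with $b_{i-1}<w(g)\le b_i$. At the start of a nonempty phase, acquire the option that attains $\mathrm{opt}$ at its last slot, unless it is already held. The net cost of the phase is at most $b_i$.

The net cost up to slot $g$ is thus at most $b\gamma/(\gamma-1)$, where $b$ is the least $b_i\ge w(g)$. For $\gamma=2$, this is at most $4w(g)$. For $\gamma=e$ and uniform $\omega$, we have $\mathbf E b=(e-1)w(g)$, which gives $e\,w(g)$. Proposition 1 then bounds the net costs on arbitrary demand by $4Y_T$ and $eY_T$. Apply Lemma 1(a) and (b), respectively. ∎

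### C. Exact Ratios for One Contract

**Proposition 3.** *Let $K=1$, and suppose that $B=c_1/((1-\alpha)p)$ is an integer with $2\le B\le\tau$. The optimal deterministic and randomized ratios are given by (1). They are strictly smaller than $2-\alpha$ and $e/(e-1+\alpha)$, respectively.*

**Proof.** By Proposition 2, it suffices to evaluate (4). Normalize $p=1$, so that
$$a_z(g)=g+(1-\alpha)(B+z-g)\mathbf 1[g>z],\qquad \mathrm{opt}(g)=g-(1-\alpha)(g-B)^+.$$

*Deterministic ratio.* The thresholds $z=B-1$ and $z=\tau$ attain the two entries of the minimum in (1). For any $z<\tau$, the input $g=z+1$ gives the ratio $(g+(1-\alpha)(B-1))/\mathrm{opt}(g)$. As a function of $g$, this is decreasing on $[1,B]$ and monotone on $[B,\tau]$. It equals the first entry at $g=B$ and is at least the second entry at $g=\tau$.

*Randomized lower bound.* Put $q=1-1/B$ and $\rho=1/(1-(1-\alpha)\eta)$. Let $G$ be geometric with $\Pr[G>i]=q^i$. Set $g=G$ if $G\le\ell$, and $g=\ell+B\le\tau$ otherwise. Since $\mathbf E[G\mid G>\ell]=\ell+B$, we have $\mathbf E g=B$, and $\mathbf E[g-z\mid g>z]\le B$ whenever $\Pr[g>z]>0$. Thus $\mathbf E a_z(g)\ge B$ for all $z$. On the other hand, $\ell\le B$ gives
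$$\mathbf E\,\mathrm{opt}(g)=B-(1-\alpha)\ell q^\ell=B/\rho.$$

*Randomized upper bound.* Choose $z=i$ with probability $\rho\eta q^{-i}/(B-1)$ for $0\le i<\ell$, and $z=\tau$ otherwise. The listed probabilities sum to $\rho(\ell/B-\eta)\le1$. Let
$$E(g)=\mathbf E\big[(B+z-g)\mathbf 1[g>z]\big].$$
Because $\rho-1=\rho(1-\alpha)\eta$, we need to show that $E(g)\le\rho(\eta g-(g-B)^+)$.

Induction on $g$ gives $\sum_{i=0}^{g-1}q^{-i}(B+i-g)=g(B-1)$. So $E(g)=\rho\eta g$ for $g\le\ell$. For $\ell\le g\le\tau$,
$$E(g)=\rho\eta\ell-\rho\Big(\frac{\ell}{B}-\eta\Big)(g-\ell)=\rho\Big(\eta g-\frac{\ell(g-\ell)}{B}\Big).$$
This suffices for $g\le B$. For $g>B$, the required inequality is $(B-\ell)(B+\ell-g)\ge0$. It holds because either $\ell=B$ or $B+\ell=\tau$.

Finally, $\eta=0$ if $\ell=0$, and otherwise $\eta<(\ell/B)e^{-\ell/B}\le1/e$. ∎

The ratios of [1] are the limits of (1) as $B$ and $\tau/B$ grow. For $\tau\ge2B$, the randomized gain is only $O(1/B)$. For fixed $\alpha$ and fixed $\tau/B<2$, it stays bounded away from zero.

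## V. Optimal Deterministic Strategy for Arbitrary Terms

We now drop the assumption of a common term.

### A. The Deterministic Online Algorithm

To *top up* a contract to a target $v$ is to buy the fewest reservations that make at least $v$ of them active.

> **Algorithm 2.** If $1/\alpha\le1+K(1-\alpha)$, never reserve. Otherwise, in slot $t$:
> 1. Compute an optimal offline plan for $d_1,\dots,d_t$. Let $v_k(t)$ be its number of reservations of contract $k$ that are active in slot $t$.
> 2. Top up each contract $k$ to $v_k(t)$.

Following the optimum of the demand seen so far goes back to [5], [6], and the charging argument below extends the unit-demand argument of [7]. We make no running-time claim here or in Sec. VI.

### B. Performance Analysis: $\min\{1/\alpha,\,1+K(1-\alpha)\}$-Competitiveness

**Lemma 5.** *Suppose that a contract of term $\tau$ is topped up to integer targets $v(1),\dots,v(T)$. The number of reservations bought is $\sum_{t\in I}v(t)$, for some set $I$ of slots that are pairwise at least $\tau$ apart.*

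**Proof.** Let $t$ be the last slot with a purchase. Exactly $v(t)$ reservations are then active, and these are all the purchases made in $(t-\tau,t]$. Put $t$ in $I$ and repeat on the slots up to $t-\tau$. ∎

**Proposition 4.** *For every price list with $K$ contracts, Algorithm 2 is $\min\{1/\alpha,\,1+K(1-\alpha)\}$-competitive.*

**Proof.** Never reserving is $1/\alpha$-competitive, since $C_{\rm OPT}\ge\alpha U$.

In the other case, the plan computed in slot $t$ has net cost $Y_t$, of which at least $Y_u$ is incurred in the first $u$ slots. Taking $u=t-\tau_k$ and $u=t-1$ gives
$$c_kv_k(t)\le Y_t-Y_{t-\tau_k},\qquad h_t(v(t))\le Y_t-Y_{t-1}.$$
By Lemma 5, the fees for contract $k$ are at most a sum of increments of $Y$ over disjoint intervals, and hence at most $Y_T$. Since $x(t)\ge v(t)$, we also have $\sum_t h_t(x(t))\le Y_T$. So $\hat C\le(K+1)Y_T$, and Lemma 1(a) applies. ∎

This bound is tight for every $K$ and $\alpha$. The proof is in Appendix A.

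**Proposition 5.** *For every $K\ge1$, $\alpha\in[0,1)$ and $\varepsilon>0$, there is a price list with these parameters on which every deterministic algorithm has ratio at least $\min\{1/\alpha,\,1+K(1-\alpha)\}-\varepsilon$.*

## VI. Cost Management for Large Demands

The adversary behind Proposition 5 requests at most one instance at a time. A larger user can spread its purchases across contracts. To capture this, we allow the additive term
$$\Delta=\sum_k c_k\lceil T/\tau_k\rceil,$$
which does not depend on the demand. Terms and usage rates remain arbitrary.

### A. The Online Algorithm

Fix $\lambda\ge1$ with $Ke^{-\lambda}<1$, and put
$$\theta_0=e^{-\lambda},\qquad \kappa=\frac1{1-K\theta_0},\qquad \rho=\kappa\lambda,\qquad \sigma=\frac1{1-\alpha+\alpha\rho}.$$
For each contract $k$ and each $\theta\in[\theta_0,1]$, we simulate a *virtual buyer* $(k,\theta)$. In every slot, the algorithm forms a belief about the optimum's active reservations. A buyer wants a $j$th active reservation if the optimum is believed to hold at least $j$ with probability above $\theta$.

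Formally, a belief in slot $t$ is a distribution $P$ on vectors $Z\in\{0,\dots,d_t\}^K$. Write $P_{kj}=P(Z_k\ge j)$. Let $X_k^\theta$ be the number of active reservations of buyer $(k,\theta)$ before it acts in this slot. This is always a step function of $\theta$. Define
$$
\Gamma_t(P)=\sum_k c_k\int_{\theta_0}^1\sum_{j>X_k^\theta}\Big(\frac{P_{kj}}{\theta}-1\Big)^+d\theta+\mathbf E_P\,h_t(Z).
$$

> **Algorithm 3.** In slot $t$:
> 1. Choose a belief $P$ that minimizes $\Gamma_t$.
> 2. For each $j>X_k^\theta$ with $P_{kj}>\theta$, buyer $(k,\theta)$ buys a virtual reservation of contract $k$ and labels it $j$. Let $\bar X_k^\theta$ be its resulting active count.
> 3. Set $y_k(t)=\kappa\int_{\theta_0}^1\bar X_k^\theta\,d\theta$, and top up each real contract $k$ to $\lceil\sigma y_k(t)\rceil$.

### B. Performance Analysis

**Proposition 6.** *For every price list with $K$ contracts and every demand sequence, Algorithm 3 satisfies $C\le\phi_\alpha(\rho)\,C_{\rm OPT}+\Delta$.*

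**Proof.** The vectors $y(t)$ are the active amounts of a fractional plan, which buys $\kappa$ times the integral of the virtual purchases. We first show that this plan has net cost at most $\rho Y_T$.

*Step 1: usage in one slot.* Realize $Z\sim P$ on an atomless probability space. For each $k$, remove an event of probability $\theta_0$ on which $Z_k$ takes its largest values. Choose an event $\mathcal G$ of probability $1/\kappa$ inside what remains. Then
$$\mathbf E[Z_k\mid\mathcal G]\le\kappa\sum_{j\ge1}(P_{kj}-\theta_0)^+\le y_k(t),$$
where the last step uses $\bar X_k^\theta\ge\#\{j\ge1:P_{kj}>\theta\}$. As $h_t$ is nonincreasing, convex and nonnegative,
$$h_t(y(t))\le\mathbf E[h_t(Z)\mid\mathcal G]\le\kappa\,\mathbf E_P\,h_t(Z).\tag{7}$$

*Step 2: net cost in one slot.* Let $J_k^\theta$ be the set of labels bought by $(k,\theta)$ in slot $t$, and define
$$\Lambda_t(Z)=\sum_k c_k\int_{\theta_0}^1\frac{\#\{j\in J_k^\theta:j\le Z_k\}}{\theta}\,d\theta+h_t(Z).$$
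Integration over $\theta$ makes $\Gamma_t$ continuously differentiable. At the chosen $P$, its partial derivative in the coordinate $P(Z)$ is $\Lambda_t(Z)$. Since $P$ is a minimizer over the simplex, $\mathbf E_P\Lambda_t\le\Lambda_t(Z)$ for every $Z$.

Each $j\in J_k^\theta$ has $P_{kj}/\theta>1$. Together with (7), this bounds the fractional net cost in slot $t$ by $\kappa\,\mathbf E_P\Lambda_t$. That cost is therefore at most $\kappa\Lambda_t(Z^*(t))$, where $Z^*(t)$ lists the active counts of a fixed optimal plan, each capped at $d_t$. The cap does not change $h_t$.

*Step 3: summing over slots.* Fix a buyer $(k,\theta)$. Call its purchase with label $j$ in slot $t$ *good* if $j\le Z_k^*(t)$. Let $H_t$ count its good purchases up to slot $t$, and let $R_t^*$ count the optimum's purchases of contract $k$ up to slot $t$.

We show by induction that $H_t\le R_t^*$. This is immediate if slot $t$ has no good purchase. Otherwise, let $j$ be the largest good label in slot $t$. The buyer made $X_k^\theta$ purchases in $(t-\tau_k,t)$, and it makes $j-X_k^\theta$ good ones in slot $t$. So
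$$H_t\le H_{t-\tau_k}+j\le R^*_{t-\tau_k}+Z_k^*(t)\le R_t^*.$$
Now $\int_{\theta_0}^1d\theta/\theta=\lambda$. Thus $\sum_t\Lambda_t(Z^*(t))$ is at most $\lambda$ times the optimum's fees, plus its net usage cost. Since $\lambda\ge1$, the fractional net cost is at most $\kappa\lambda Y_T=\rho Y_T$.

*Step 4: scaling and rounding.* The cost is convex in the plan. By the calculation in Lemma 1(b), the fractional plan scaled by $\sigma$ has total cost at most $\phi_\alpha(\rho)C_{\rm OPT}$. The real plan has at least as many active reservations of each contract, so its usage cost is no larger.

By Lemma 5, the real plan buys at most $\sum_{t\in I}(\sigma y_k(t)+1)$ reservations of contract $k$. No purchase is active in two slots of $I$, and $|I|\le\lceil T/\tau_k\rceil$. Hence its fees exceed those of the scaled plan by at most $\Delta$. ∎

For $K=1$ and $\lambda=1$, we get $\phi_\alpha(\rho)=e/(e-1+\alpha)$, now without randomization but with the additive term. For $K\ge3$, we may take $\theta_0=1/(K\ln K)$, the value used in the update rule of [7]. This gives
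$$\rho=\ln K+\ln\ln K+1+o(1).$$

For the lower bound, define $s_0=1$ and $s_k=s_{k-1}/(1-e^{-s_{k-1}})$. This sequence is due to Coester and Turoczy, who denote $s_K$ by $S_{K+1}$ and prove that it equals $\ln K+\ln\ln K+o(1)$ [7, Lemma 10]. Appendix B extends their lower bound to usage charges and additive terms.

**Proposition 7.** *For every $K\ge1$, $\alpha\in[0,1)$ and $\rho'<\phi_\alpha(s_K)$, there is a price list with these parameters on which no randomized algorithm guarantees $\mathbf E C\le\rho' C_{\rm OPT}+\Delta'$. This holds for any $\Delta'$ that depends only on the price list and $T$.*

The function $\phi_\alpha$ is increasing and 1-Lipschitz on $[1,\infty)$. The ratios in Propositions 6 and 7 therefore differ by at most $1+o(1)$, uniformly in $\alpha$.

## VII. Related Work

For one instance and one contract, reservation is a form of Fleischer's Bahncard problem [5]. Karlin, Kenyon and Randall [4] obtained its optimal randomized ratio. Wang, Li and Liang [1] extended both Bahncard guarantees to many instances. Propositions 2 and 3 sharpen their result to individual price lists.

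Multislope ski rental has several contracts, but only one instance and no expiry. Lotker, Patt-Shamir and Rawitz [2] give an $e$-competitive randomized strategy for its non-additive form. The optimal deterministic ratio approaches 4 as the number of options grows [8]. Our contribution is the reduction in Proposition 1, through which such strategies apply to the multi-instance problem.

Meyerson's parking permit problem [6] has several terms, unit demand and no usage charges. Coester and Turoczy [7] showed that its deterministic ratio equals the number of permit types, and they located its randomized ratio within an additive constant. Counting on-demand service as a permit, their deterministic bound agrees with Propositions 4 and 5 at $\alpha=0$.

Hu et al. [9] allow larger demands and resource bundles. Under additional assumptions on the bundles, they obtain a ratio equal to the number of bundles, with a lower bound of one third of that number. De Lima, San Felice and Lee [10] reduce multiple demands to unit demand when the permit intervals are laminar. Passing from laminar intervals to unrestricted start times loses a constant factor. Secs. V and VI avoid this loss and allow a different usage rate for each contract.

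## VIII. Concluding Remarks and Future Work

For contracts with a common term, neither multiple instances nor expiry raises the competitive ratio above that of ski rental over a single term. For arbitrary terms, the worst-case deterministic ratio is $\min\{1/\alpha,\,1+K(1-\alpha)\}$. Its dependence on $K$ becomes logarithmic once a demand-independent additive cost is allowed.

We have not determined the randomized ratio for arbitrary terms without an additive cost. Closing the gap between Propositions 6 and 7 also remains open, as does finding the optimal ratio of each individual price list with several terms.

## Appendix A: Proof of Proposition 5

We use the adversary of [6], [7] and keep track of the total demand as well. Let $M$ be a large integer. Set $p=1/(1-\alpha)$, $p_k=\alpha p$ and $c_k=M^k$ for $k\ge1$, so that one on-demand slot has net cost 1. Let $\tau_0=1$ and $\tau_k=Mc_k\tau_{k-1}$.

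Set $d_t=1$ if no reservation bought before slot $t$ is active in slot $t$, and $d_t=0$ otherwise. Let $F_0$ be the number of slots served on demand, and let $F_k$ be the fees paid for contract $k$. Then $\hat C=\sum_{k=0}^KF_k$. Every demand is either served on demand or accompanied by a purchase costing at least $M$. Hence
$$(1-\alpha)U=\sum_td_t\le F_0+\hat C/M.\tag{8}$$

Fix $k\ge1$. Cover the demands from left to right by disjoint intervals of length $\tau_k$, each starting at the first uncovered demand. This is an offline plan of net cost $c_k$ per interval. At most one interval extends beyond $T$, and at most $F_k/c_k$ intervals contain an online purchase of contract $k$.

In every other interval, the algorithm incurs net cost at least $Mc_k$. This is clear if it buys a contract $j>k$ there. Otherwise, note that no earlier reservation is active at the start of the interval. Every slot of the interval is thus covered by an on-demand rental or a shorter reservation bought within it. At least $\tau_k/\tau_{k-1}=Mc_k$ of these are needed, each of net cost at least 1. Therefore
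$$Y_T\le F_k+\hat C/M+c_k.\tag{9}$$

Since $\hat C\ge T/\tau_K$, we can choose $T$ so that $\sum_kc_k\le\hat C/M$. Adding (8), the $K$ inequalities (9), and $\alpha U$ gives
$$U+KY_T\le\Big(1+\frac{K+2}{M}\Big)C.$$
Let $\gamma=\min\{1/\alpha,\,1+K(1-\alpha)\}$. The inequality $U+KY\ge\gamma(\alpha U+Y)$ is linear in $Y$, and it holds at $Y=0$ and at $Y=(1-\alpha)U$. It therefore holds at $Y=Y_T$. So $C\ge\gamma\,C_{\rm OPT}/(1+(K+2)/M)$, and a large $M$ proves the claim. ∎

## Appendix B: Proof of Proposition 7

We nest ski rental instances, as in [6], [7]. Use the rates and fees of Appendix A, with $\tau_0=1$ and $\tau_k=2M^2\tau_{k-1}$.

A level-0 block is one *busy* slot. A level-$k$ block consists of $M^2$ cells, each of length $2\tau_{k-1}$. Draw $L=\min\{G,M^2\}$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $M$. Each of the first $L$ cells holds an independent level-$(k-1)$ block followed by $\tau_{k-1}$ idle slots. The other cells are idle.

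The input is one level-$K$ block, with demand $n$ in each busy slot. Thus $T=\tau_K$, and as $M\to\infty$,
$$(1-\alpha)\mathbf EU=n(\mathbf EL)^K=nM^K(1-o(1)).$$

*Online cost.* Condition on the history up to a busy slot. In the enclosing level-$j$ block, the expected number of later nonempty cells is at most $M-1$. Each has at most $M^{j-1}$ busy slots in expectation. So the expected number of busy slots left in the enclosing level-$k$ block, including the current one, is at most
$$1+\sum_{j=1}^k(M-1)M^{j-1}=c_k.$$
Because of the idle padding, a reservation of contract $k$ meets at most one level-$k$ block. Conditioning at the first busy slot of its term shows that it serves at most $c_k$ units of demand in expectation. Each unit served saves 1. No reservation therefore saves more than its fee in expectation, and every online algorithm has $\mathbf EC\ge\mathbf EU$.

*Offline cost.* A level-$k$ block can be served at net cost at most $nW_k$, where $W_0=1$ and
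$$W_k=\min\Big\{M^k,\ \sum_{i=1}^LW_{k-1}^{(i)}\Big\},$$
with independent copies $W_{k-1}^{(i)}$. Let $\mu_k=\mathbf EW_k/M^k$. We show by induction that $\mu_k\to1/s_k$ as $M\to\infty$, starting from $\mu_0=1$.

Since $W_{k-1}\le M^{k-1}$, the difference $M^{-k}\sum_{i\le L}W_{k-1}^{(i)}-\mu_{k-1}L/M$ has second moment at most $\mathbf EL/M^2\le1/M$. Moreover, $L/M$ converges in distribution to an exponential variable $\xi$ of mean 1. Hence
$$\mu_k\to\mathbf E\min\{1,\xi/s_{k-1}\}=\frac{1-e^{-s_{k-1}}}{s_{k-1}}=\frac1{s_k}.$$
It follows that
$$\mathbf EC_{\rm OPT}\le\Big(\alpha+\frac{1-\alpha}{s_K}+o(1)\Big)\mathbf EU=\Big(\frac1{\phi_\alpha(s_K)}+o(1)\Big)\mathbf EU,$$
where the error does not depend on $n$.

For a sufficiently large fixed $M$, the difference $\mathbf EC-\rho'\,\mathbf EC_{\rm OPT}$ is thus at least a positive constant times $n$. The price list and $T$ do not depend on $n$, so this difference exceeds $\Delta'$ for large $n$. Some input in the support then violates the guarantee. ∎
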